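# An Effective Polydisk Nullstellensatz and the Order of Fault Reconstruction Filters for Multidimensional Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—This work studies fault detection and isolation (FDI) for $d$-dimensional Fornasini–Marchesini systems, in the strong form where a stable filter must reconstruct a fault with a prescribed delay and exponentially decaying error. For every fixed $d$ and rational data, we show that solvability can be decided, and a filter constructed, in polynomial time. In particular, a filter of order polynomial in the bit length of the problem always suffices. The result rests on an effective polydisk Nullstellensatz. In fixed dimension, real polynomials with no common zero in the closed polydisk have a stable combination whose degree is polynomial in their number, their degrees and the logarithm of their condition number. No assumption is made on the dimension of their zero set. We also show that the dependence on the coefficients cannot be removed. For $d\le2$ the filter order is bounded in terms of the plant dimensions and the delay. For $d=3$, an explicit family of fifth-order plants with a parameter $\varepsilon$ requires order at least $\frac1{45}\log_2(1/\varepsilon)$. Both the upper and the lower bound extend to state observers.

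**Index Terms**—Multidimensional systems, Fornasini–Marchesini model, fault detection and isolation, filter order, polydisk Nullstellensatz, rational approximation.

## I. Introduction

Multidimensional state-space models arise from discretized partial differential equations, repetitive processes and image processing. Their fault detection and isolation (FDI) problem has been approached in two ways. Bisiacco and Valcher [2], [3] used polynomial matrices to design deadbeat residual generators for 2D systems. Maleki et al. [4] and Baniamerian, Meskin and Khorasani [1] extended the geometric theory of 1D systems [5].

In [1], the design has two steps. The unwanted faults are first decoupled by invariant subspaces, which are computed in a known number of steps. The error dynamics are then stabilized by a deadbeat, a delayed deadbeat or a Luenberger filter, and for this step only sufficient conditions are given. The appendix of [1] extends the subspaces to 3D systems and anticipates no major obstacle in higher dimensions. A basic question remains: *if some stable filter exists, how large must it be, and can it be found efficiently?*

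We address this question for filters whose residual converges to the fault itself. This asks more than the nonzero residual required in [1]. It is the asymptotic counterpart of the delayed deadbeat reconstruction used in [1], [3].

The question reduces to finding, in a given polynomial ideal, a polynomial without zeros in the closed unit polydisk. By the polydisk Nullstellensatz, one exists exactly when the ideal has no zero there [6], [7]. Its construction is also the central step in feedback stabilization of multidimensional systems, and was posed as an open problem by Xu et al. [8]. The available methods are of two kinds.

1. The algorithms of [9], [10] treat ideals with finitely many zeros. This suffices for 2D systems, but in three variables the zero set is typically a curve.
2. In general, one can solve a Bézout equation by holomorphic functions and truncate their Taylor series. Purbhoo's Nullstellensatz for amoebas [11] is a related construction. The resulting degree bounds are powers of the inverse distance between the zero set and the excluded set, and can be exponential in the bit length of the data.

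The main contributions of this paper are as follows.

1. For every fixed dimension, the polydisk Nullstellensatz is proved with a degree bound that is polylogarithmic in the condition number, and with a polynomial-time algorithm for rational coefficients (Theorem 2).
2. For every fixed dimension and rational data, fault reconstruction with a prescribed delay and state observation are decided and solved in polynomial time (Theorem 3).
3. In dimension three and above, the order of such filters has no bound in terms of the plant dimensions (Theorem 4 and Corollary 1). In dimension two it does.

To our knowledge, neither the polynomial upper bound nor the absence of a coefficient-free bound was known. The main tool is an approximation theorem for Cauchy integrals by rational functions with no poles in the polydisk (Theorem 1). That rational approximation can be exponentially better than polynomial approximation was discovered by Newman [12]; see [13] for several real variables. The additional difficulty here is that the denominators must be stable in all variables at once.

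Section II formulates the problem and collects the cited results. Section III develops the approximation theorem. Section IV contains the solvability condition and the upper bounds, and Section V the lower bound. Section VI concludes.

**Notation:** $\mathbb D$ is the open unit disk, $\mathbb T$ is the unit circle, and $dm$ is normalized Haar measure on a torus. The imaginary unit is $\mathrm i$, and $e_k$ is the $k$th unit vector. Degrees are total degrees. A polynomial in $z=(z_1,\dots,z_d)$ is *stable* if it has no zero in $\overline{\mathbb D}^d$. A rational function is stable if it has a stable denominator. In complexity statements, a polynomial is encoded by listing all coefficients up to its degree.

## II. Preliminary Results

### A. Discrete-Time Multidimensional Systems

The *level* of $\mathbf i\in\mathbb Z^d$ is $|\mathbf i|=i_1+\dots+i_d$. Signals vanish on negative levels, and $z_k$ acts by $(z_kx)(\mathbf i)=x(\mathbf i-e_k)$. Every formal power series in $z$ then acts on signals. Write $A(z)=\sum_{k=1}^d z_kA_k$, and similarly for $B,L,F,K,E$. The Fornasini–Marchesini model II is

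$$x=A(z)x+B(z)u+L(z)f+x^0,\qquad y=Cx. \tag{1}$$

Here $x\in\mathbb R^n$ is the state, $u$ is the known input, and $f\in\mathbb R^p$ collects the faults. As in [1], the initial condition $x^0$ is bounded and supported on level zero. A filter of order $o$ is a system

$$\omega=F(z)\omega+K(z)u+E(z)y+\omega^0,\qquad r=M\omega-Hy, \tag{2}$$

with $\omega\in\mathbb R^o$, a scalar residual $r$, and an initial condition $\omega^0$ of the same kind.

### B. The FDI Problem

**Definition 1.** Let $T(z)=[T_x\ \ T_f]$ be a real polynomial row of length $n+p$. The filter (2) *reconstructs* $T$ if $\det(I-F(z))$ is stable and, for all $u,f,x^0,\omega^0$, there are $c>0$ and $0<\lambda<1$ such that

$$|(r-T_xx-T_ff)(\mathbf i)|\le c\lambda^{|\mathbf i|}\quad\text{whenever }|\mathbf i|\ge0 .$$

With $T=[0\ \ z^\nu e_\ell^{\mathrm T}]$, the residual converges to the fault $f_\ell$ delayed by $\nu$, whatever the other faults are. One such filter for each fault solves the FDI problem. With $T=[e_k^{\mathrm T}\ \ 0]$, the filter is an observer for $x_k$.

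Define

$$R(z)=\begin{bmatrix}I-A(z)&-L(z)\\ C&0\end{bmatrix},\qquad \mathscr I=\{a\in\mathbb R[z]:\ aT=YR\text{ for a polynomial row }Y\}.$$

The following reduction is of a standard type.

**Lemma 1.**

(i) If (2) reconstructs $T$ and $Q=M(I-F)^{-1}E-H$, then $[-\Theta\ \ Q]R=T$ for a stable rational row $\Theta$. In particular, the ideal $\mathscr I$ contains a stable polynomial.

(ii) If $aT=YR$, where $a$ is stable and $a,Y$ have degree at most $N$, then an explicit filter of order $\binom{N+d}{d}$ reconstructs $T$.

**Proof:** Put $Q_u=M(I-F)^{-1}K$ and $\Theta=(QC-T_x)(I-A)^{-1}$. The reconstruction error is

$$\Theta x^0+M(I-F)^{-1}\omega^0+(\Theta B+Q_u)u+(\Theta L-T_f)f. \tag{3}$$

(i) A nonzero power series maps some signal to a nondecaying one, as one sees by choosing the signal level by level. Hence $\Theta L=T_f$, which gives the stated equation. Taking $x^0$ to be an impulse shows that the Taylor coefficients of $\Theta$ decay exponentially. Thus $\Theta$ is holomorphic near $\overline{\mathbb D}^d$, and its reduced denominators are stable. Clearing denominators gives a stable element of $\mathscr I$.

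(ii) Normalize $a=\sum a_\alpha z^\alpha$ by $a(0)=1$, and put $[-\Theta\ \ Q]=Y/a$. Write $a[-\Theta B\ \ Q]=\sum S_\alpha z^\alpha$ and $v=(u^{\mathrm T},y^{\mathrm T})^{\mathrm T}$. For $\alpha\ne0$, let $k(\alpha)$ be the first index with $\alpha_k>0$, and call $\alpha$ a child of $\alpha-e_{k(\alpha)}$. For $|\beta|\le N$, set

$$\omega_\beta=\sum_{\alpha\text{ child of }\beta}z_{k(\alpha)}(\omega_\alpha+S_\alpha v-a_\alpha r),\qquad r=\omega_0+S_0v,$$

with $\omega_\alpha=0$ for $|\alpha|=N+1$. Since $B(0)=0$, this has the form (2).

Substitution gives $ar=\sum S_\alpha z^\alpha v$, so the transfer row is $[-\Theta B\ \ Q]$. If $(I-F(z))\omega=0$ at a point of $\overline{\mathbb D}^d$, the same substitution gives $a(z)\omega_0=0$. Then $\omega_0=0$, and $\omega=0$ by descending induction on $|\beta|$. So the filter is stable. The last two terms of (3) vanish, and the first two decay exponentially. ∎

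### C. Results from the Literature

**Lemma 2** (Hermann; see [14, Sec. 3])**.** Consider $k$ linear equations over the polynomial ring in $d$ variables over a field, with data of degree at most $\Delta\ge1$. The solutions of the homogeneous system are generated by those of degree at most $(2k\Delta)^{2^d}$. If the inhomogeneous system is solvable, it has a solution of at most that degree.

**Lemma 3** (quantifier elimination [15, Ch. 14])**.** Fix $d$, and let $a_1,\dots,a_m\in\mathbb Q[z]$ have total bit length $\sigma$. One can decide in time $\sigma^{O(1)}$ whether they have a common zero in $\overline{\mathbb D}^d$. If they do not, then $\sum|a_\mu|^2\ge2^{-\sigma^{O(1)}}$ there.

For the next lemma, fix a point $z$ in a polydisk $\Omega\subset\mathbb C^d$. On forms in the variable $\zeta$, let $\delta$ be contraction with $2\pi\mathrm i\sum(\zeta_k-z_k)\partial/\partial\zeta_k$, and put $\nabla=\delta-\bar\partial$. This is an antiderivation with $\nabla^2=0$.

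**Lemma 4** (Andersson [16])**.** Let $g=g_0+\dots+g_d$ be smooth near $\overline\Omega$, with $g_k$ of bidegree $(k,k)$. If $\nabla g=0$, $g_0(z)=1$, and all coefficients of $g$ vanish on $\partial\Omega$, then $\int_\Omega g_d=1$.

This is the weighted representation formula of [16] for the constant function, with a vanishing boundary term.

## III. Stable Rational Approximation

In this section we approximate Cauchy integrals by stable rational functions. We first work on the torus, where complex conjugation is a rational operation. The poles are then removed from the polydisk one variable at a time.

### A. Stable Fractions and Their Size

For $0\le j\le e$, put $\mathbb K_j=\overline{\mathbb D}^j\times\mathbb T^{e-j}$.

**Definition 2.** A complex polynomial in $e$ variables has *size* $s\ge2$ if its degree is at most $s$ and its coefficients have modulus at most $2^s$. A fraction $a/b$ is *$j$-stable of size $s$* if $a$ and $b$ have size $s$ and $|b|\ge2^{-s}$ on $\mathbb K_j$.

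The symbol $\mathrm{poly}$ denotes a quantity at most $s^c$, where $c$ depends only on the number of variables and may change between occurrences. An object of size $s$ also has every larger size. A result giving accuracy $2^{-s}$ at size $\mathrm{poly}$ therefore gives any prescribed accuracy $2^{-\mathrm{poly}}$ at size $\mathrm{poly}$.

The $j$-stable fractions of size $\mathrm{poly}$ are closed under the following operations, as one sees by taking common denominators.

- **(R1)** Sums and products of $\mathrm{poly}$ many terms, determinants of order $\mathrm{poly}$, and division by a fraction of modulus at least $2^{-\mathrm{poly}}$ on $\mathbb K_j$. For $j=0$, conjugation is also allowed, because $\bar z_k=1/z_k$ on $\mathbb T$.
- **(R2)** Let $P,G,G'$ be polynomials in $t$ of degree $\mathrm{poly}$ with such coefficients. Let $P$ be monic, with roots $t_l$ and companion matrix $\Gamma$. Then one may form
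$$\prod_lG(t_l)=\det G(\Gamma),\qquad \sum_lG'(t_l)\prod_{l'\ne l}G(t_{l'})=\operatorname{tr}\big(G'(\Gamma)\operatorname{adj}G(\Gamma)\big).$$

**Remark 1.** Over $\mathbb Q(\mathrm i)$ and in a fixed number of variables, these operations take polynomial time, with determinants computed by evaluation and interpolation. Each construction in this section uses a bounded number of rounds of them, and auxiliary rational constants of length $\mathrm{poly}$. The only other operation is counting the zeros of a univariate polynomial in $\mathbb D$. All the constructions therefore run in time polynomial in $s$ and the input length.

### B. Locating Roots by Rational Functions

Thom's lemma distinguishes the real roots of a polynomial by the signs of its derivatives [15]. We need a quantitative complex analogue.

**Lemma 5.** Let $P$ be monic of degree $D$, let $P(t)=0$, and let $h=t'-t\ne0$. Then for some $k<D$,

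$$|P^{(k)}(t')-P^{(k)}(t)|\ge\tfrac12\max\big(|P^{(k)}(t)|,\ |h|^{D-k}\big).$$

**Proof:** Put $u_k=h^kP^{(k)}(t)$ and $v_k=h^k(P^{(k)}(t')-P^{(k)}(t))$. The Taylor coefficients $\beta_m$ of $X/(e^X-1)$ satisfy $\sum|\beta_m|=\frac52-\frac12\cot\frac12<2$. On polynomials,

$$h\partial=\sum_m\beta_m(h\partial)^m(e^{h\partial}-1),$$

so $u_{k+1}=\sum_m\beta_mv_{k+m}$. As $u_0=0$, it follows that $\max|u_k|\le2\max|v_k|$.

Choose $k$ maximizing $|v_k|$. Since $|u_D|=D!\,|h|^D$, we have $|v_k|\ge\frac12\max(|u_k|,|h|^D)$. In particular $k<D$. Division by $|h|^k$ finishes the proof. ∎

**Lemma 6.** Let $P(x,t)$ be a polynomial of size $s$ that is monic in $t$. There is a list of $\mathrm{poly}$ many $0$-stable fractions $y(x)$ of size $\mathrm{poly}$ such that, for every $x\in\mathbb T^e$, each root of $P(x,\cdot)$ is within $2^{-s}$ of some $y(x)$.

**Proof:** Let $D=\deg_tP$ and $\eta=2^{-s-1}$. The roots $t_1,\dots,t_D$ and the values $P^{(k)}(x,t_l)$ of the $t$-derivatives are bounded by some $\rho_0=2^{\mathrm{poly}}$.

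*Step 1: tests that separate roots.* Let $\phi_0,\dots,\phi_{J-1}$ be all the polynomials

$$\frac{P^{(k)}(x,t)-\gamma}{\rho},\qquad k<D,\quad \rho\in2^{\mathbb Z}\cap[\eta^D/20,\rho_0],\quad \gamma\in\rho\mathbb Z[\mathrm i],\quad|\gamma|\le21\rho .$$

Then $J=\mathrm{poly}$. Fix $x$, and let $t,t'$ be roots with $|t-t'|\ge\eta$. Take $k$ from Lemma 5, and put $u=P^{(k)}(x,t)$ and $\mu=\max(|u|,\eta^D)$. Choose $\rho\in(\mu/20,\mu/10]$ and $\gamma$ with $|\gamma-u|\le\rho$. Since $|P^{(k)}(x,t')-u|\ge5\rho$, the corresponding test satisfies

$$|\phi_m(t)|\le1,\qquad|\phi_m(t')|\ge4. \tag{4}$$

*Step 2: codes.* Divide $[2,3]$ into $JD+1$ equal intervals. The midpoint $\theta$ of one of them is at distance at least $1/(2JD+2)$ from all $JD$ numbers $|\phi_m(t_l)|$. Give each root the integer code

$$c(t_l)=\sum_{m:\ |\phi_m(t_l)|<\theta}2^m .$$

By (4), roots with equal codes are within $\eta$ of each other.

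Fix a root $t$, and let $n_t$ be the number of roots with code $c(t)$, counted with multiplicity. We shorten the codes by the fingerprinting device of [17]. Each nonzero difference $c(t_l)-c(t)$ has fewer than $J$ prime divisors. Hence one of the first $JD$ primes, say $\wp$, divides none of them. Let $\beta$ be the residue of $c(t)$ modulo $\wp$.

*Step 3: extracting the root.* For an integer $N$, put $\psi_m=(\phi_m/\theta)^N$ and $G=\prod_m(1+\psi_m)$. Let $G_\beta$ be the coefficient of $X^\beta$ in

$$\prod_m(\psi_m+X^{2^m})\quad\text{modulo }X^\wp-1 .$$

At every root, either $\psi_m$ or $1/\psi_m$ has modulus $\exp(-\Omega(N/JD))$. The factor $(\psi_m+X^{2^m})/(1+\psi_m)$ is correspondingly close to $X^{2^m}$ or to $1$. Thus $G_\beta(t_l)/G(t_l)$ is close to $1$ when $c(t_l)=c(t)$, and close to $0$ otherwise. Any accuracy $2^{-\mathrm{poly}}$ is reached with $N=\mathrm{poly}$, uniformly in $x$. For such an $N$, the quantity

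$$\frac UW=\frac1{n_t}\sum_l\frac{t_l\,G_\beta(t_l)}{G(t_l)},\qquad W=\prod_lG(t_l),$$

is within $3\eta/2$ of $t$, and $|W(x)|\ge2^{-JD}$.

By (R2), $U$ and $W$ are polynomials in $x$ of size $\mathrm{poly}$. For a small enough $\kappa=2^{-\mathrm{poly}}$, put

$$y=\frac{U\overline W}{|W|^2+\kappa}.$$

This fraction is $0$-stable of size $\mathrm{poly}$ on the whole torus, and at the given $x$ it is within $\eta/2$ of $U/W$. It depends only on $(\theta,\wp,\beta,n_t)$, which takes $\mathrm{poly}$ many values. These fractions form the required list. ∎

### C. Spectral Factors on the Torus

If a monic polynomial $P$ has no zero on $\mathbb T$, write $P=P_-P_+$ with monic factors. The factor $P_-$ carries the roots in $\mathbb D$, and $P_+$ carries the others.

**Lemma 7.** Let $P(x,t)$ be monic in $t$ and of size $s$, with $|P|\ge2^{-s}$ on $\mathbb T^e\times\mathbb T$. Then every coefficient of $P_\pm(x,\cdot)$ is within $2^{-s}$ on $\mathbb T^e$ of a $0$-stable fraction of size $\mathrm{poly}$.

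**Proof:** Since $\partial_tP$ is bounded by $2^{\mathrm{poly}}$ near $\mathbb T$, all roots are at distance at least $2^{-\mathrm{poly}}$ from $\mathbb T$.

The map $\Pi(y)=2y/(1+|y|^2)$ is Lipschitz and takes values in $\overline{\mathbb D}$. It preserves arguments, satisfies $\Pi(1/\bar y)=\Pi(y)$, and has $|\Pi(y)|\ge|y|$ on $\mathbb D$. Take a sufficiently accurate list from Lemma 6, and form the points

$$\alpha(x)=(1-2^{-m})\,\Pi(y(x))\in\mathbb D,$$

for all $y$ in the list and $0\le m\le\mathrm{poly}$.

Let $t\in\mathbb D$ be a root, and put $\lambda=1-|t|$. The points $(1-2^{-m})\Pi(t)$ lie on a radius through $t$. Their distances $\lambda_m$ to $\mathbb T$ satisfy

$$\lambda_0=1,\qquad\lambda_{m+1}\ge\lambda_m/2,\qquad\lambda_m\le\lambda+2^{-m}.$$

So $\lambda\le\lambda_m\le2\lambda$ for some $m\le\mathrm{poly}$. One of the points $\alpha$ is within $\lambda/10$ of the corresponding point, and it satisfies

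$$\left|\frac{t-\alpha}{1-\bar\alpha t}\right|\le\frac{0.6\,\lambda_m}{0.9\,\lambda_m}=\frac23 .$$

For a root $t$ outside the disk, apply the same argument to $1/\bar t$. It gives an $\alpha$ for which this modulus at $t$ is at least $3/2$.

Every other such factor has modulus at most $1$ inside the disk and at least $1$ outside. Irrelevant members of the list therefore do no harm. Put

$$V_0(t)=\prod_\alpha(t-\alpha)^N,\qquad V_1(t)=\prod_\alpha(1-\bar\alpha t)^N .$$

Then $|V_0/V_1|\le(2/3)^N$ at the inner roots, and $|V_1/V_0|\le(2/3)^N$ at the outer roots. For $N=\mathrm{poly}$, we also have $|V_0+V_1|\ge2^{-\mathrm{poly}}$ at every root. Hence, for a large enough $N=\mathrm{poly}$, the coefficients in $w$ of

$$\prod_l\frac{V_0(t_l)+V_1(t_l)(w-t_l)}{V_0(t_l)+V_1(t_l)}$$

are within $2^{-s}$ of those of $P_-(x,w)$. They are $0$-stable of size $\mathrm{poly}$ by (R1) and (R2). Exchanging $V_0$ and $V_1$ gives $P_+$. ∎

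### D. Cauchy Integrals

For radii $r_1,\dots,r_j\in[0,1)$ and $h\in C(\mathbb T^e)$, define on $\mathbb K_j$

$$(\mathcal C_rh)(z)=\int_{\mathbb T^j}\frac{h(\xi,z_{j+1},\dots,z_e)}{\prod_{k\le j}(1-r_kz_k\bar\xi_k)}\,dm(\xi).$$

In the supremum norms, $\|\mathcal C_r\|\le\prod(1-r_k)^{-1}$. In a variable in which $h$ extends holomorphically to the disk, the operator substitutes $r_kz_k$ for $z_k$. A zero radius averages over that variable.

**Theorem 1.** Let $h$ be $0$-stable of size $s$, and let $0\le r_k\le1-2^{-s}$ for $k\le j$. Then $\mathcal C_rh$ is within $2^{-s}$ on $\mathbb K_j$ of a $j$-stable fraction of size $\mathrm{poly}$.

**Proof:** We use induction on $j$, for all $e$ at once. The case $j=0$ is trivial. Assume the statement for $j$. Write $w=z_{j+1}$, and let $x\in\mathbb K'=\overline{\mathbb D}^j\times\mathbb T^{e-j-1}$ denote the other variables. The Cauchy operator $\mathcal C'$ in $w$ has norm at most $2^s$. Put $\epsilon=2^{-2s}/3$.

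*Step 1: a monic denominator.* By induction, the integral over the first $j$ variables is within $\epsilon$ of a $j$-stable fraction $a/b$ of size $\mathrm{poly}$. Take $D=1+\max(\deg a,\deg b)$. For a small enough $\kappa=2^{-\mathrm{poly}}$, adding $\kappa w^D$ to $b$ changes the fraction by at most $\epsilon$. The new fraction is $a'/P$, where $a'=a/\kappa$ and $P=w^D+b/\kappa$, and $|P|\ge1$ on $\mathbb K'\times\mathbb T$.

The roots of $P(x,\cdot)$ stay at distance at least $2\lambda$ from $\mathbb T$, for some $\lambda=2^{-\mathrm{poly}}$. Since $\mathbb K'$ is connected, the degrees of $P_\pm$ are constant and can be found at $x=(1,\dots,1)$.

*Step 2: $j$-stable spectral factors.* Let $g(x)$ be a coefficient of $P_\pm$. For $x$ in a complex neighborhood of $\mathbb K'$ of width $2^{-\mathrm{poly}}$, the polynomial $P(x,\cdot)$ still has no zero on $\mathbb T$. The power sums of its inner roots are contour integrals over $\mathbb T$. Hence $g$ is holomorphic on this neighborhood, and it is bounded there by $2^{\mathrm{poly}}$.

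Let $\mathcal C_\rho$ act in the first $j$ variables with all radii equal to $\rho$. Cauchy's estimates give

$$\|\mathcal C_\rho g-g\|_{\mathbb K'}\le2^{\mathrm{poly}}(1-\rho).$$

Given $\epsilon'=2^{-\mathrm{poly}}$, make three choices in order.

1. Choose $\rho=1-2^{-\mathrm{poly}}$ so that the last bound is at most $\epsilon'$.
2. By Lemma 7, choose a $0$-stable $g_1$ of size $\mathrm{poly}$ within $\epsilon'(1-\rho)^j$ of $g$ on the torus.
3. By the induction hypothesis, choose a $j$-stable $g_2$ of size $\mathrm{poly}$ within $\epsilon'$ of $\mathcal C_\rho g_1$.

Then $\|g_2-g\|_{\mathbb K'}\le3\epsilon'$.

*Step 3: exact integration.* Replace each nonleading coefficient of $P_\pm$ in this way, obtaining monic polynomials $\tilde P_\pm$. Take $\epsilon'$ small enough. By Rouché's theorem, the roots of $\tilde P_-$ then lie in $|w|<1-\lambda$ and those of $\tilde P_+$ in $|w|>1+\lambda$. Moreover, $a'/(\tilde P_-\tilde P_+)$ is within $\epsilon$ of $a'/P$ on $\mathbb K'\times\mathbb T$. Write

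$$\frac{a'}{\tilde P_-\tilde P_+}=\frac{u}{\tilde P_-}+\frac{v}{\tilde P_+},\qquad\deg_wu<\deg_w\tilde P_-,\quad\deg_wv<\deg_w\tilde P_+ .$$

The coefficients of $u$ and $v$ solve a Sylvester system. Its determinant is the resultant of $\tilde P_-$ and $\tilde P_+$, which has modulus at least $\lambda^{D^2}$ on $\mathbb K'$. By Cramer's rule and (R1), these coefficients are $j$-stable of size $\mathrm{poly}$.

On $\mathbb T$, the first term has only negative Fourier modes in $w$, so $\mathcal C'$ annihilates it. The second term is mapped to

$$v(x,r_{j+1}w)/\tilde P_+(x,r_{j+1}w).$$

Since $|\tilde P_+|\ge\lambda^D$ on $\mathbb K'\times\overline{\mathbb D}$, this fraction is $(j+1)$-stable of size $\mathrm{poly}$. The total error is at most $2^s\cdot3\epsilon=2^{-s}$. ∎

## IV. Necessary and Sufficient Conditions and Filters of Polynomial Order

In this section we combine Theorem 1 with an integral solution of the Bézout equation, and apply the result to the FDI problem.

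### A. Main Results

**Theorem 2** (effective polydisk Nullstellensatz)**.** For every $d$ there is a constant $c_d$ with the following property. Let $a_1,\dots,a_m\in\mathbb R[z_1,\dots,z_d]$ have size $s$, where $m\le s$, and suppose that

$$\sum_\mu|a_\mu|^2\ge2^{-s}\quad\text{on }\overline{\mathbb D}^d .$$

Then there are real polynomials $g_\mu$ of degree at most $s^{c_d}$ such that $\sum g_\mu a_\mu$ is stable.

For fixed $d$, if the $a_\mu$ are arbitrary polynomials over $\mathbb Q$ with no common zero in $\overline{\mathbb D}^d$, then such $g_\mu$ over $\mathbb Q$ can be computed in deterministic polynomial time.

**Proof:** Choose a rational $\rho=1+2^{-\mathrm{poly}}$ such that $\|a\|^2:=\sum|a_\mu|^2\ge2^{-s-1}$ on the closure of $\Omega=(\rho\mathbb D)^d$.

*Step 1: a holomorphic solution.* We follow Berndtsson's division formula [18]. Telescoping gives polynomials $h_{\mu k}$ of size $\mathrm{poly}$ with

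$$a_\mu(z)-a_\mu(\zeta)=\sum_k(z_k-\zeta_k)h_{\mu k}(\zeta,z).$$

Put $\sigma_\mu(\zeta)=\overline{a_\mu(\zeta)}/\|a(\zeta)\|^2$, and for $z\in\Omega$ put

$$q_0=-\frac1{2\pi\mathrm i}\sum_{\mu,k}\sigma_\mu h_{\mu k}\,d\zeta_k,\qquad q_k=-\frac1{2\pi\mathrm i}\,\frac{\bar\zeta_k\,d\zeta_k}{\rho^2-\bar\zeta_kz_k}\quad(1\le k\le d).$$

Then

$$1+\nabla q_0=\Phi-\bar\partial q_0,\quad\Phi=\sum_\mu\sigma_\mu(\zeta)a_\mu(z),\qquad1+\nabla q_k=\frac{\rho^2-|\zeta_k|^2}{\rho^2-\bar\zeta_kz_k}-\bar\partial q_k .$$

Consider the form

$$(1+\nabla q_0)^{d+1}\wedge\bigwedge_{k=1}^d(1+\nabla q_k)^2 .$$

It is $\nabla$-closed, and its scalar part is $1$ at $\zeta=z$. It vanishes on $\partial\Omega$, because $(\bar\partial q_k)^2=0$ for $k\ge1$. Each of its terms contains the factor $\Phi$, because $(\bar\partial q_0)^{d+1}=0$. Lemma 4 therefore gives

$$\sum_\mu a_\mu(z)G_\mu(z)=1,\qquad G_\mu(z)=\pi^{-d}\int_\Omega\Lambda_\mu(\zeta,z)\,dV(\zeta). \tag{5}$$

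Here $dV$ is Lebesgue measure. The kernel $\Lambda_\mu$ is a polynomial in $(\zeta,\bar\zeta,z)$ of size $\mathrm{poly}$, divided by a power, depending only on $d$, of $\|a(\zeta)\|^2\prod_k(\rho^2-\bar\zeta_kz_k)$. Its coefficients are rational when those of the $a_\mu$ are.

*Step 2: transfer to a torus.* Substitute $\zeta_k=\rho e^{\mathrm i\theta_k}\cos t_k$, which covers each disk four times. If $\mathbb E$ denotes averaging over all angles, then

$$\pi^{-d}G_\mu(z)=\rho^{2d}\,\mathbb E\Big[\Lambda_\mu(\zeta,z)\prod_k|\sin t_k\cos t_k|\Big].$$

Put $\gamma_k=\sin^2t_k\cos^2t_k+\kappa^2$, with $\kappa=2^{-\mathrm{poly}}$. The $k$th absolute value is within $\kappa$ of

$$\sqrt{\gamma_k}=\frac1{2\pi}\int_0^{2\pi}\frac{\gamma_k\,d\varphi_k}{\gamma_k\cos^2\varphi_k+\sin^2\varphi_k}.$$

Let $r=2/(1+\rho)$, so that $1<1/r<\rho$. The function

$$h_\mu=\rho^{2d}\Lambda_\mu(\zeta,z/r)\prod_k\frac{\gamma_k}{\gamma_k\cos^2\varphi_k+\sin^2\varphi_k}$$

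is a $0$-stable fraction of size $\mathrm{poly}$ in the $4d$ variables $e^{\mathrm i\theta_k},e^{\mathrm it_k},e^{\mathrm i\varphi_k},z_k$. It is holomorphic in $z$ on $\overline{\mathbb D}^d$.

*Step 3: approximation.* Apply Theorem 1 with $j=e=4d$, using radius $0$ in the first $3d$ variables and radius $r$ in the variables $z_k$. The Cauchy integral is within $2^{\mathrm{poly}}\kappa$ of $\pi^{-d}G_\mu(z)$, where the factor $2^{\mathrm{poly}}$ does not depend on $\kappa$.

Set the first $3d$ variables of the approximant to zero. This gives stable fractions $\tilde G_\mu$ of size $\mathrm{poly}$ that approximate $\pi^{-d}G_\mu$ on $\overline{\mathbb D}^d$ to any prescribed accuracy $2^{-\mathrm{poly}}$. By (5), we can arrange that

$$\Big|\sum_\mu a_\mu\tilde G_\mu-\pi^{-d}\Big|<\pi^{-d}\quad\text{on }\overline{\mathbb D}^d .$$

Clearing denominators gives a stable complex polynomial $b=\sum g'_\mu a_\mu$. The polynomial $\bar b$ with conjugated coefficients is also stable, and $b\bar b$ is real. Let $g_\mu$ be the coefficientwise real part of $\bar bg'_\mu$. Then $\sum g_\mu a_\mu=b\bar b$.

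For rational data, Lemma 3 allows $s$ to be taken polynomial in the input length, and Remark 1 gives the running time. ∎

**Theorem 3.** Consider the system (1) and a real polynomial row $T$.

(i) Some filter reconstructs $T$ if and only if the ideal $\mathscr I$ has no zero in $\overline{\mathbb D}^d$.

(ii) Fix $d$. If the system and $T$ have rational coefficients and total bit length $\sigma$, a deterministic algorithm decides this condition in time $\sigma^{O(1)}$. When the condition holds, it returns in the same time a reconstructing filter, whose order is thus $\sigma^{O(1)}$.

(iii) If $d\le2$ and the condition holds, the order can be bounded in terms of $n+p$ and $\deg T$ alone.

**Proof:** The equation $aT=YR$ is a homogeneous linear system of $n+p$ equations in $(a,Y)$. By Lemma 2, its solutions are generated by those of degree at most

$$\Delta=\big(2(n+p)\max(1,\deg T)\big)^{2^d}.$$

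Let $(a_\mu,Y_\mu)$ be a basis of the vector space of such solutions. Then the $a_\mu$ generate $\mathscr I$.

(i) Necessity is Lemma 1(i). Conversely, by compactness, the hypotheses of Theorem 2 hold for some $s$. Apply Lemma 1(ii) to $a=\sum g_\mu a_\mu$ and $Y=\sum g_\mu Y_\mu$.

(ii) For fixed $d$, the basis is the solution of a rational linear system of polynomial size. Lemma 3 decides the condition, Theorem 2 computes the $g_\mu$, and Lemma 1(ii) writes down the filter.

(iii) We use the classical two-variable construction; see [9], [10]. The greatest common divisor $h$ of the $a_\mu$ is stable. The ideal $\mathscr J\subset\mathbb C[z]$ generated by the $a_\mu/h$ has finitely many zeros $v$. By Bézout's theorem, their multiplicities satisfy $\sum m_v\le\Delta^2$.

Each $v$ has a coordinate with $|v_{k(v)}|>1$. The stable polynomial $\prod_v(z_{k(v)}-v_{k(v)})^{m_v}$ vanishes in every local factor of $\mathbb C[z]/\mathscr J$, so it lies in $\mathscr J$. Multiply it by its conjugate and by $h$. This gives a stable $a\in\mathscr I$ of degree at most $\Delta+2\Delta^2$. Lemma 2 bounds the degree of a corresponding $Y$, and Lemma 1(ii) applies. ∎

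**Table I.** Pseudo-algorithm for reconstructing the fault $f_\ell$ with delay $\nu$.

| Step | Operation |
|---|---|
| 1 | Set $T=[0\ \ z^\nu e_\ell^{\mathrm T}]$ and compute the pairs $(a_\mu,Y_\mu)$. |
| 2 | If the $a_\mu$ have a common zero in $\overline{\mathbb D}^d$, stop. No filter of any order exists. |
| 3 | Form the kernels in (5) and approximate their integrals by Theorem 1. |
| 4 | Clear denominators to obtain a real stable $a$ with $aT=YR$. |
| 5 | Realize the filter by Lemma 1(ii). |

### B. Comparison with Earlier Approaches

Parts (i) and (iii) of Theorem 3 also follow from the qualitative Nullstellensatz [6], [7] and the 2D theory. The new content is part (ii). It requires no observability or zero primeness assumption, and it covers all filters of the form (2).

The rational approximation in Theorem 2 cannot be replaced by polynomial approximation of the Bézout solution, even for $d=1$. Let $b$ be a multiple of $1+\varepsilon-z$ of degree $N$, with $|b-1|\le\frac12$ on $\overline{\mathbb D}$. The maximum principle outside the disk gives

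$$1=|b(1+\varepsilon)-1|\le\tfrac12(1+\varepsilon)^N .$$

Hence $N\ge(\ln2)/\varepsilon$, which is exponential in the bit length when $\varepsilon=2^{-\tau}$.

**Remark 2.** The exponents produced by the induction are large and grow with $d$. Theorems 2 and 3 establish polynomial complexity, but the construction is not offered as a practical numerical method.

## V. A 3D System That Requires Filters of Unbounded Order

In this section we show that Theorem 3(iii) fails for $d=3$. For $0<\varepsilon<1$, consider the fifth-order system with one fault and two outputs,

$$\begin{gathered}x_1=z_1f,\quad x_2=z_1x_1,\quad x_3=z_1(2x_1-x_2),\quad x_4=z_2x_3,\quad x_5=z_3x_1,\\ y_1=x_4+(1+\varepsilon)(x_1-2x_2),\qquad y_2=x_5-x_2-x_1,\end{gathered} \tag{6}$$

where the initial conditions are omitted. Its coefficients are bounded by $4$, and $A(z)$ is nilpotent. Its transfer column is $z_1[b_1\ \ b_2]^{\mathrm T}$, where

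$$b_1=z_1z_2(2-z_1)-(1+\varepsilon)(2z_1-1),\qquad b_2=z_3-z_1-1 .$$

The common zeros of $b_1$ and $b_2$ form the curve

$$\big(t,\ (1+\varepsilon)\phi(t),\ t+1\big),\qquad\phi(t)=\frac{2t-1}{t(2-t)}. \tag{7}$$

**Theorem 4.** For every $0<\varepsilon<1$ the following hold.

(i) The curve (7) misses $\overline{\mathbb D}^3$, and the fault in (6) can be reconstructed with delay $(1,0,0)$.

(ii) Every stable polynomial vanishing on (7) has degree at least $\frac1{45}\log_2(1/\varepsilon)$.

(iii) Every filter that reconstructs the fault, with any delay, has order at least $\frac1{45}\log_2(1/\varepsilon)$.

**Proof:** (i) Direct expansion gives

$$|2t-1|^2-|t(2-t)|^2=(1-|t|^2)(1+|t|^2-4\operatorname{Re}t). \tag{8}$$

If $z\in\overline{\mathbb D}^3$ and $b_2(z)=0$, then $|z_1+1|\le1$, so $\operatorname{Re}z_1\le0$. By (8),

$$|b_1(z)|\ge\varepsilon|2z_1-1|\ge\varepsilon .$$

Now take $T=[0\ \ z_1]$. The rows $Y_\mu=e_\mu^{\mathrm T}[-C(I-A)^{-1}\ \ I]$ are polynomial and satisfy $Y_\mu R=b_\mu T$. So $b_1,b_2\in\mathscr I$, and Theorem 3(i) applies.

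(ii) Let $a$ be such a polynomial, of degree $N\ge1$, with $a(0)=1$. Consider the arc

$$\Gamma=\{-e^{\mathrm i\theta}:|\theta|\le\tfrac12\}.$$

For $t\in\Gamma$ we have $|t+1|\le\frac12$, and $|\phi(t)|=1$ by (8). We first show that $a(t,\phi(t),0)$ is small on $\Gamma$, and then propagate this to $t=\frac12$.

Fix $t\in\Gamma$. For $|v|\le1$, stability gives a factorization

$$\frac{a(t,u,v)}{a(t,0,v)}=\prod_{l=1}^N(1-\beta_lu),\qquad|\beta_l|<1 .$$

Thus $h(v)=a(t,\phi(t),v)/a(t,0,v)$ is holomorphic and zero-free on $\overline{\mathbb D}$, with $|h|\le2^N$. At $v=t+1$, one of the $\beta_l$ equals $1/((1+\varepsilon)\phi(t))$. Hence $|h(t+1)|\le2^N\varepsilon$.

Apply Harnack's inequality to the nonnegative harmonic function $\log(2^N/|h|)$. Its value at $0$ is at least one third of its value at $t+1$, so $|h(0)|\le2^N\varepsilon^{1/3}$. Factoring $a(\cdot,0,0)$ in the same way gives $|a(t,0,0)|\le2^N$ and $|a(\frac12,0,0)|\ge2^{-N}$.

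The polynomial

$$S(t)=\big(t(2-t)\big)^N\,a(t,\phi(t),0)$$

has degree at most $J=3N$. Since $\phi(\frac12)=0$, the preceding bounds give

$$\max_\Gamma|S|\le12^N\varepsilon^{1/3},\qquad|S(\tfrac12)|\ge(3/8)^N . \tag{9}$$

Interpolate $S$ at the points $t_l=-e^{\mathrm i(l/J-1/2)}$, $0\le l\le J$. They satisfy $|t_l-t_m|\ge0.95\,|l-m|/J$ and $|\frac12-t_l|\le\frac32$. Lagrange's formula gives

$$|S(\tfrac12)|\le\max_\Gamma|S|\sum_{l=0}^J\frac{(1.5J/0.95)^J}{l!\,(J-l)!}=\frac{(3J/0.95)^J}{J!}\max_\Gamma|S|\le9^J\max_\Gamma|S| .$$

Together with (9), this yields $\varepsilon^{-1/3}\le(729\cdot32)^N<2^{15N}$, which proves (ii).

(iii) Let a filter of order $o$ reconstruct $[0\ \ z^\nu]$. By Lemma 1(i), $Qz_1[b_1\ \ b_2]^{\mathrm T}=z^\nu$. The polynomial $a=\det(I-F)$ is stable, has degree at most $o$, and makes $aQ$ polynomial. So $az^\nu$ vanishes on (7). Since $z^\nu$ vanishes at only finitely many points of that curve, $a$ vanishes on all of it. Now apply (ii). ∎

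The same obstruction occurs in state estimation without faults.

**Corollary 1.** In (6), remove the fault, replace the first equation by

$$x_1=2z_1x_1-(1+\varepsilon)^{-1}z_2x_3,$$

and keep only the output $y_2$. Then every state can be reconstructed, but every filter reconstructing $x_1$ has order at least $\frac1{45}\log_2(1/\varepsilon)$.

**Proof:** The kernel of the last four rows of $I-A(z)$ is spanned by

$$\xi=\big(1,\ z_1,\ z_1(2-z_1),\ z_1z_2(2-z_1),\ z_3\big)^{\mathrm T},$$

and $R\xi=(b_1/(1+\varepsilon),0,0,0,0,b_2)^{\mathrm T}$. So $R$ has full column rank on $\overline{\mathbb D}^3$. By Cramer's rule, its maximal minors lie in $\mathscr I$ for every $T$, and Theorem 3(i) applies.

For $T=e_1^{\mathrm T}$, Lemma 1(i) gives $Qb_2-\Theta_1b_1/(1+\varepsilon)=1$ with $\Theta_1$ stable. With $a=\det(I-F)$, the product $a\Theta_1b_1$ is therefore a polynomial. The polynomial $b_1$ is irreducible and vanishes at $(\frac12,0,0)$, so the stable function $a\Theta_1$ is itself a polynomial. Hence $a$ vanishes on (7), and Theorem 4(ii) applies. ∎

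**Remark 3.** Both examples extend to every $d>3$ by adding unused shifts and restricting $a$ to $z_4=\dots=z_d=0$. For $\varepsilon=2^{-\tau}$ their bit length is $O(\tau)$. So for every fixed $d\ge3$, the worst-case minimal filter order over solvable problems of bit length at most $\sigma$ lies between $\Omega(\sigma)$ and $\sigma^{O(1)}$.

**Remark 4.** The lower bound concerns reconstruction. A residual that merely responds to the fault in (6) is given by $y_2$, and the sufficient conditions of [1] are not contradicted. What Theorem 4 and Corollary 1 exclude is a complete theory of 3D reconstruction based on filters of order bounded by the plant dimensions. This includes Luenberger observers on any quotient of the state space.

## VI. Conclusions

For Fornasini–Marchesini systems of any fixed dimension with rational coefficients, a stable filter reconstructing a state or a delayed fault can be found in polynomial time whenever one exists. This follows from an effective polydisk Nullstellensatz that holds for zero sets of every dimension. Dimension three differs qualitatively from dimension two, because the filter order must then be allowed to grow with the precision of the plant coefficients. The exact exponent of this growth remains open.
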